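\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{de}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\QED}{\hfill$\Box$}
\newcommand{\F}{\mathbb{F}}
\newcommand{\as}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sA}{\boldsymbol{A}}
\newcommand{\sB}{\boldsymbol{B}}
\newcommand{\sC}{\boldsymbol{C}}
\newcommand{\sD}{\boldsymbol{D}}
\newcommand{\sE}{\boldsymbol{E}}
\newcommand{\sP}{\boldsymbol{P}}
\newcommand{\sS}{\boldsymbol{S}}
\newcommand{\sV}{\boldsymbol{V}}
\newcommand{\sW}{\boldsymbol{W}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1:}\ }

\title{Strong Security Can Cost the Whole Efficiency Gain\\
of Ramp Secret Sharing Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
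A ramp secret sharing (SS) scheme for a secret of $L$ symbols can have
coding rates as small as $1/L$, whereas a perfect SS scheme needs rate
$1$. Over large fields, partially decryptable ramp SS schemes and linear
ramp SS schemes can be made strongly secure without loss of coding rates.
In this paper, it is shown that for general ramp SS schemes the
worst-case loss is a factor of order $L$. For every $\varepsilon>0$ and
all large $L$, we construct an access structure, on exponentially many
shares, that has a nonlinear ramp SS scheme with all rates
$O_\varepsilon(1/L)$. In every strong ramp SS scheme for it, linear or not
and over any finite field, all but an $\varepsilon$ fraction of the shares
have rate at least $1-\varepsilon$. Conversely, a factor of $L$ always
suffices, up to an arbitrarily small additive term, if the field may be
changed. Rates are measured by Shannon entropy, and all security
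conditions are exact.
\end{abstract}

\section{Introduction}

In a secret sharing (SS) scheme \cite{Sh,Bl}, a secret $\sS$ is encoded
into shares $V_1,\ldots,V_n$ so that only prescribed sets of shares can
decrypt it. The scheme is {\em perfect} if all the other sets are
independent of $\sS$. The {\em coding rate} $H(V_i)/H(\sS)$ of every
useful share is then at least $1$.

{\em Ramp} SS schemes \cite{BM,Ya,KOSOT} were introduced to get below this
bound. The secret consists of $L$ symbols, and the access structure gives
each set of shares a level $\ell$, which means that the set obtains
$\ell$ symbols' worth of information. Coding rates can then be as small as
$1/L$. Since the level does not say which information leaks, Yamamoto
\cite{Ya} defined {\em strong} ramp SS schemes, in which a set of level
$\ell$ is independent of any $L-\ell$ symbols of the secret. The other
ramp SS schemes are called {\em weak}.

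Iwamoto and Yamamoto \cite{IY} proved that every access structure of a
ramp SS scheme also has a strong one. They convert any {\em partially
decryptable} (PD) scheme over a large field into a strong scheme with the
same coding rates, and they observe that their conversion can fail for
schemes that are not PD. Eriguchi and Kunihiro \cite{EK} obtained a
lossless conversion for all linear schemes over large fields, and
constructive versions are given in \cite{EKN}. In the negative direction,
Stinson \cite{St} found threshold parameters and alphabet sizes for which
ideal ramp SS schemes exist but strong ideal ones do not. That obstruction
disappears when the alphabet is enlarged. These results do not determine
how much strong security can cost when both the encoder and the field are
unrestricted.

In this paper, we determine the worst-case cost up to a constant factor.
Section 2 contains the definitions and recalls a conditional information
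inequality of Zhang and Yeung \cite{ZY}. In Section 3, we construct access
structures for which a weak scheme has all rates $O_\varepsilon(1/L)$,
although every strong scheme has rate at least $1-\varepsilon$ for almost
all shares. Thus, without the hypotheses of \cite{IY,EK}, strong security
can bring the rates back from the optimal order $1/L$ to the bound for
perfect SS schemes. In Section 4, we show that the infimum rates of strong
schemes exceed those of weak schemes by a factor of at most $L$.

\section{Background and Preliminaries}

Let $\sV=\{V_1,\ldots,V_n\}$ be the set of shares, and let the secret
$\sS=\{S_1,\ldots,S_L\}$ be uniform on $\F^L$ for a finite field $\F$. All
random variables have finite ranges, logarithms are to base $2$, and
$\sA\sB$ stands for $\sA\cup\sB$. An {\em access structure}
$\Gamma_L=\{\as_0,\ldots,\as_L\}$ is a partition of $2^{\sV}$ into
families, some of which may be empty, with $\emptyset\in\as_0$ and
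$\sV\in\as_L$. We write $\ell(\sA)=\ell$ for $\sA\in\as_\ell$, and we
assume that $\ell(\sA)\le\ell(\sB)$ whenever $\sA\subseteq\sB$.

\begin{de}
A {\em ramp SS scheme} for $\Gamma_L$ is a joint distribution of $\sS$ and
$\sV$ such that
\begin{equation}\label{ramp}
H(\sS|\sA)=(L-\ell(\sA))\log|\F|\qquad\text{for all }\sA\subseteq\sV.
\end{equation}
Its coding rates are $\rho_i=H(V_i)/H(\sS)$. \QED
\end{de}

\begin{de}[\cite{Ya,IY}]
A ramp SS scheme is {\em strong} if $I(S_J;\sA)=0$ for all
$\sA\subseteq\sV$ and all $J\subseteq\{1,\ldots,L\}$ with
$|J|=L-\ell(\sA)$, where $S_J=\{S_j:j\in J\}$. It is {\em PD} if every
$\sA$ determines $\ell(\sA)$ of the symbols and is independent of the
tuple of the others. \QED
\end{de}

\begin{thm}[\cite{IY}]\label{IY.thm}
If $|\F|\ge 2L$, every PD ramp SS scheme over $\F$ can be converted into a
strong ramp SS scheme with the same access structure and coding rates.
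\QED
\end{thm}

Our lower bound is based on the following inequality, whose short proof we
recall.

\begin{lem}[\cite{ZY}]\label{ZY.lem}
If $I(X;B)=I(X;B|C)=0$, then every random variable $D$ satisfies
\[
I(C;D|B)\ge I(X;C)+I(X;D)-I(X;CD).
\]
\QED
\end{lem}

\pf{Lemma \ref{ZY.lem}}
Let $P$ denote the given distribution, and put
\[
P_1=P(b,c,d)P(x|c,d),\qquad
P_2=\frac{P(b)P(c|b)P(d|b)P(x|c)P(x|d)}{P(x)}.
\]
The hypotheses give $\sum_cP(c|b)P(x|c)=P(x|b)=P(x)$. Hence $P_2$, like
$P_1$, sums to $1$. The divergence of $P_1$ from $P_2$ is therefore
nonnegative, and it equals $I(C;D|B)+I(X;CD)-I(X;C)-I(X;D)$. \QED

\begin{rem}
Kaced and Romashchenko \cite{KR} showed that Lemma \ref{ZY.lem} fails for
limits of entropy vectors, using a line and a parabola through two random
points. The rows and columns in Section 3 are modeled on that example. Our
task is to let one short share take part in order $L$ such failures, while
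all shares stay short and (\ref{ramp}) holds exactly for every set. We
then add up the resulting bounds along a chain of sets, as in Csirmaz's
argument \cite{Cs}. \QED
\end{rem}

\section{Access Structures without Efficient Strong Ramp Secret Sharing
Schemes}

The next theorem is our main result.

\begin{thm}\label{main.thm}
For every $\varepsilon>0$, there is a constant $K$ such that, for all
sufficiently large $L$, some access structure $\Gamma_L$ on $n=2^{O(L)}$
shares has the following properties.
\begin{enumerate}
\item[(a)] Over every field of characteristic $2$ with $|\F|\ge L$, there
is a ramp SS scheme for $\Gamma_L$ with $\rho_i\le K/L$ for all $i$.
\item[(b)] There is a fixed set of at least $(1-\varepsilon)n$ shares,
each of which has $\rho_i\ge1-\varepsilon$ in every strong ramp SS scheme
for $\Gamma_L$ over every finite field. \QED
\end{enumerate}
\end{thm}

\begin{rem}
The order $1/L$ in (a) is optimal, because a share that raises the level
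of some set has rate at least $1/L$. The constant $1$ in (b) is also
optimal, because any one prescribed share $V$ can be given rate at most
$1$ in a strong scheme. To see this, encode each $S_\ell$ by a perfect SS
scheme for the sets of level at least $\ell$, as follows. If $V$ alone is
qualified, it receives $S_\ell$. Otherwise it receives a one-symbol key,
and the other shares encode $S_\ell$ plus the key for the sets that are
qualified together with $V$. In both cases they also encode $S_\ell$ for
the sets that are qualified without $V$. The result is PD, and Theorem
\ref{IY.thm} applies over a large field. \QED
\end{rem}

We first derive a constraint on strong schemes that depends only on the
access structure.

\begin{lem}\label{level.lem}
Let $\sB,\sC,\sD\subseteq\sV$ satisfy $\ell(\sB\sC)=\ell(\sC)$. Then, in
every strong ramp SS scheme,
\[
I(\sC;\sD|\sB)\ge
\bigl(\ell(\sC)+\ell(\sD)-\ell(\sC\sD)-\ell(\sB)\bigr)\log|\F|.
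\]
\QED
\end{lem}

\pf{Lemma \ref{level.lem}}
Let $X$ consist of $L-\ell(\sB)$ symbols of $\sS$. Strong security gives
$I(X;\sB)=0$. By (\ref{ramp}) and the hypothesis, $I(\sS;\sB|\sC)=0$, and
hence $I(X;\sB|\sC)=0$. For $\sA=\sC$ and for $\sA=\sD$, we have
\[
I(X;\sA)\ge H(X)-H(\sS|\sA)=(\ell(\sA)-\ell(\sB))\log|\F|.
\]
Since $\ell(\sC\sD)\ge\ell(\sC)=\ell(\sB\sC)\ge\ell(\sB)$, we can select
$L-\ell(\sC\sD)$ symbols from $X$, and these are independent of $\sC\sD$.
Thus $I(X;\sC\sD)\le(\ell(\sC\sD)-\ell(\sB))\log|\F|$. Now apply Lemma
\ref{ZY.lem}. \QED

\medskip
Next, we construct the weak scheme, from which $\Gamma_L$ will be read
off. Fix an integer $b\ge2$, and put
\[
r=b^2,\quad p=2^r,\quad q=2^{r-b},\quad k=\frac{p-1}{2^b-1},\quad
m=k-1+p=2^bk.
\]
Here $k=1+2^b+\cdots+2^{r-b}$ is an integer with $q<k<p$. For large $L$,
write
\begin{equation}\label{L.eq}
L=m(rT+r+2)+L',\qquad T\ge2,\quad 0\le L'<mr.
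\end{equation}

Let $G=\F_2^{r+1}$ and $\Sigma=\F_2^r$. Fix disjoint sets
$G_0,G_1\subseteq G$ of sizes $k-1$ and $q$, and let $\chi:G\to\{0,1\}$ be
the indicator function of $G_1$. Fix a set
$\Lambda\subseteq G\times\Sigma$ of $kp$ points that contains
$G_0\times\{0\}$, $G_1\times\Sigma$, and a set $\Lambda_0$ of $k+1-q$
further points. This is possible because $2k-q+qp\le kp\le2p^2$. For
$i\in G_1$ and $j\in\Sigma$, define the {\em row} and the {\em column}
\[
R_i=(G_0\times\{0\})\cup(\{i\}\times\Sigma),\qquad
Q_j=(G_0\times\{0\})\cup(G_1\times\{j\})\cup\Lambda_0.
\]
They satisfy
\begin{equation}\label{sizes}
|R_i|=m,\qquad |Q_j|=2k,\qquad |R_i\cap Q_j|=k.
\end{equation}

Let $\Omega=\F_2^{rT+r+1}$. A {\em block} is generated by the following
mutually independent choices, where $t$ ranges over $1,\ldots,T$.
\begin{itemize}
\item A pair $(i,w)$. Here $i$ is uniform on $G_1$. Given $i$, the
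variable $w$ equals $i$ with probability $p/m$, and it equals each element
of $G_0$ with probability $1/m$.
\item Uniform elements $j_t\in\Sigma$ and
$X=(X_0,X_1,\ldots,X_T)\in G\times\Sigma^T$, and uniform functions
$f_t:G\to\Sigma$.
\item Uniform permutations $\sigma$ of $\Lambda$ and $\pi_t$ of
$G\times\Sigma$, and a uniform bijection
$g=(g_0,g_1,\ldots,g_T):\Omega\to G\times\Sigma^T$.
\item A pair $(U',e)$. Here $U'$ is a uniform bit. Given $U'$, the
variable $e$ equals $U'$ with probability
$\eta=\log k-\lfloor\log k\rfloor$ and is an erasure symbol otherwise.
\end{itemize}
The secret of the block is $(U,U')$, where $U=g^{-1}(X)$. It consists of
$rT+r+2$ uniform bits. The only purpose of $(U',e)$ is to make the levels
integers.

The point $\lambda_t=(w,\chi(w)j_t)$ lies in $R_i\cap Q_{j_t}$. We hide
the row and column structure by setting
\[
a_t=\sigma(\lambda_t),\qquad c=\sigma(R_i),\qquad d_t=\sigma(Q_{j_t}).
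\]
Note that the set $c$ does not depend on $t$. To tie $a_t$ to the secret,
we define two {\em tables}, that is, functions of $u\in\Omega$, by
\[
\Phi_t(u)=\pi_t(g_0(u),g_t(u)),\qquad \Psi_t(u)=g_t(u)-f_t(g_0(u)).
\]
We also put
\[
z_t=X_t-f_t(X_0),\qquad y_0=X_0-w,\qquad
y_t(h)=f_t(y_0+h)+z_t-\chi(h)j_t\quad(h\in G),
\]
and define an injection $\iota_t:\Lambda\to G\times\Sigma$ by
\[
\iota_t(\sigma(h,\xi))=\pi_t(y_0+h,\ y_t(h)+\xi)
\qquad\text{for }(h,\xi)\in\Lambda.
\]
Since $y_0+w=X_0$ and $y_t(w)+\chi(w)j_t=X_t$, we have
\begin{equation}\label{tie}
\Phi_t(U)=\iota_t(a_t),\qquad \Psi_t(U)=z_t.
\end{equation}
We will use the following fact.
\begin{enumerate}
\item[($*$)] For any $\alpha\subseteq\{1,\ldots,T\}$, the tuple consisting
of $y_0$, all $z_t$, the $y_t$ with $t\in\alpha$, and the $f_t$ with
$t\notin\alpha$ is uniform, and it is independent of
$(i,w,(j_t)_t,\sigma,(\pi_t)_t,g)$.
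\end{enumerate}
Indeed, once the latter variables are fixed, the tuple is a bijective
function of $(X,f_1,\ldots,f_T)$.

Now let $|\F|=2^\nu\ge L$, and take $m\nu$ independent blocks. By
(\ref{L.eq}), their secrets and $L'$ further uniform symbols form a
uniform $\sS\in\F^L$. The set $\sV$ consists of groups $\sW_t$ and
$\sP_t$, each with one member for every $u\in\Omega$, single shares $D_t$,
and shares $C_1,\ldots,C_M$, where $M\ge1$ is arbitrary. In the rules
below, each item stands for the tuple of its values in all blocks, written
as a vector over $\F$. All the threshold schemes are ideal perfect SS
schemes over $\F$ \cite{Sh} with independent randomness.
\begin{enumerate}
\item Each of $C_1,\ldots,C_M$ receives $c$.
\item Member $u$ of $\sW_t$ receives $\Phi_t(u)$, and member $u$ of
$\sP_t$ receives $\Psi_t(u)$.
\item The item $(\iota_t,e)$ is encoded among $\sW_t$, and $z_t$ among
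$\sP_t$, by $(|\Omega|,|\Omega|)$-threshold schemes.
\item The item $\sigma$ is encoded by a $(2,T)$-threshold scheme, whose
$t$-th part goes to every member of $\sW_t$.
\item The item $(\sigma,j_t)$ is encoded by a $(2,2)$-threshold scheme.
One part goes to every member of $\sW_t$, and the other to every member of
$\sP_t$.
\item The item $d_t$ is encoded by a $(2,2)$-threshold scheme. One part
goes to every member of $\sW_t$, and the other to $D_t$.
\item The item $(w,U')$ and the $L'$ further symbols are encoded among
$\sV$ by an $(n,n)$-threshold scheme.
\end{enumerate}
Rule 4 is possible since $|\F|>T$, and the other threshold schemes are
additive. The tables are very long, but rule 2 spreads them over many
shares. The next lemma shows that the equivocation of every set can
nevertheless be computed exactly.

\begin{lem}\label{equiv.lem}
Let $\sA\subsetneq\sV$, $\alpha=\{t:\sW_t\subseteq\sA\}$, and
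$\beta=\{t:\sP_t\subseteq\sA\}$. Then
$H(\sS|\sA)=(m\Delta(\sA)+L')\log|\F|$, where
\[
\Delta(\sA)=
\begin{cases}
r(T-|\beta|)+r+2&\text{if }\alpha=\emptyset,\\
r(T-|\alpha\cup\beta|)+1+\lfloor\log k\rfloor+\kappa(\sA)
&\text{if }\alpha\ne\emptyset,
\end{cases}
\]
and $\kappa(\sA)$ is given below. If $\alpha\neq\emptyset$ and $\sA$ does
not decrypt $\sigma$ by rule 4 or 5, then $\alpha$ has a single element
$t$. In general, $\mu$ denotes the number of $t\in\alpha$ for which $\sA$
contains neither $D_t$ nor a member of $\sP_t$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c}
\kappa(\sA)&\text{no $C_l$ in $\sA$}&\text{some $C_l$ in $\sA$}\\ \hline
\sigma\text{ not decrypted},\ D_t\notin\sA&r&b\\
\sigma\text{ not decrypted},\ D_t\in\sA&1&0\\
\sigma\text{ decrypted}&b+\frac pm(r\mu-b)&b+\frac pm(r\mu-r)
\end{array}
\]
Furthermore, $H(\sS|\sV)=0$. \QED
\end{lem}

\pf{Lemma \ref{equiv.lem}}
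Since the threshold schemes are perfect and use independent randomness,
$\sA$ may be replaced by the items that it receives or decrypts. Rule 7
gives it nothing. The blocks are independent and identically distributed.
Hence it suffices to show that $H(UU'|Y)=\Delta(\sA)$, where $Y$ is the
list of these items in one block. The bit $U'$ contributes $1$ if
$\alpha=\emptyset$, and $1-\eta$ otherwise. From now on we omit $e$ from
$Y$ and compute $H(U|Y)$.

Suppose that $\alpha=\emptyset$. Then $Y$ contains $\Psi_t$ and
$z_t=\Psi_t(U)$ for $t\in\beta$. Apart from these $z_t$, the list $Y$ is
independent of $U$. The equations $\Psi_t(u)=z_t$, $t\in\beta$, have
exactly $|\Omega|/p^{|\beta|}$ solutions. Thus
$H(U|Y)=r(T-|\beta|)+r+1$, as required.

Suppose that $\alpha\ne\emptyset$. Put $a_\alpha=(a_t)_{t\in\alpha}$, and
let $Y'$ consist of those of $c,\sigma,j_t,d_t$ that occur in $Y$. We
claim that
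\begin{equation}\label{claim}
H(U|Y)=H(a_\alpha|Y')+r(T-|\alpha\cup\beta|).
\end{equation}
Given $Y$ and $a_\alpha$, we know the tables and the right-hand sides in
the equations $\Phi_t(u)=\iota_t(a_t)$, $t\in\alpha$, and
$\Psi_t(u)=z_t$, $t\in\beta$. By (\ref{tie}), $U$ is a solution. The
equations fix $g_0(u)$ and $g_t(u)$ for $t\in\alpha\cup\beta$, so they
have $p^{T-|\alpha\cup\beta|}$ solutions. This proves ``$\le$'' in
(\ref{claim}). For ``$\ge$'', and for the value of $H(a_\alpha|Y')$, we
distinguish two cases.

First, assume that $\sigma$ is not decrypted. By rules 4 and 5, $\sA$
meets only one group $\sW_t$, and it does not meet $\sP_t$. The map
$\Theta=(\Phi_t,(\Psi_s)_{s\ne t})$ is $g$ followed by a bijection that
depends only on $\pi_t$ and the $f_s$. Hence $\Theta$ is a uniform
bijection, independent of all the choices other than $g$. Because of
$\pi_t$, the injection $\iota_t$ is uniform and independent of all the
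choices other than $\pi_t$. Together with ($*$), this shows that
\[
\Theta,\qquad \iota_t,\qquad z_1,\ \ldots,\ z_T,\qquad (a_t,c,d_t)
\]
are mutually independent. The list $Y$ is a function of $\Theta$,
$\iota_t$, $(z_s)_{s\in\beta}$ and $Y'$, and $Y'$ is a sublist of
$(c,d_t)$. Given these variables, $U$ determines $a_t$ and
$(z_s)_{s\ne t}$, since $\Theta(U)=(\iota_t(a_t),(z_s)_{s\ne t})$. This
proves ``$\ge$''.

Since $\sigma$ is uniform, $(c,d_t,a_t)$ is uniform over all triples that
consist of two subsets of $\Lambda$ with the sizes in (\ref{sizes}) and a
point of their intersection. Therefore,
\[
H(a_t)=\log kp,\quad H(a_t|c)=\log m,\quad H(a_t|d_t)=\log2k,\quad
H(a_t|c,d_t)=\log k.
\]
That is, $H(a_\alpha|Y')=\log k+\kappa(\sA)$.

Second, assume that $\sigma$ is decrypted. Given $\sigma$, the variables
$a_t$, $c$ and $d_t$ are equivalent to $\lambda_t$, $i$ and $j_t$,
respectively. So $Y'$ supplies all but $\mu$ of the $j_t$ with
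$t\in\alpha$. Let $Y''$ consist of
\[
Y',\quad g,\quad(\pi_t)_t,\quad y_0,\quad(y_t,z_t)_{t\in\alpha},\quad
(f_t,j_t)_{t\notin\alpha},\quad(z_t)_{t\in\beta}.
\]
Then $Y''$ determines $Y$. The only item that needs comment is $\Psi_t$
when $t\in\alpha$ and $\sA$ meets $\sP_t$. In that case $j_t$ is in $Y'$
by rule 5, and $f_t$ is a function of $(y_0,y_t,z_t,j_t)$. Given $Y''$,
the variable $U$ determines $X=g(U)$, and hence
\[
w=X_0-y_0,\qquad \chi(w)j_t=X_t-y_t(w)\ \ (t\in\alpha),\qquad
z_t=X_t-f_t(X_0)\ \ (t\notin\alpha).
\]
By ($*$), the entropy of these variables given $Y''$ is the right-hand
side of (\ref{claim}). This proves ``$\ge$''.

The variable $w$ takes each value in $G_0$ with probability $1/m$ and each
value in $G_1$ with probability $2^b/m$. We obtain
\[
H(w)=\log m-\frac pm\,b,\qquad H(w|i)=\log m-\frac pm\,r.
\]
Each of the $\mu$ unknown $j_t$ adds $H(\chi(w)j_t|w)=(p/m)r$. Since
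$\log m=\log k+b$, we again have $H(a_\alpha|Y')=\log k+\kappa(\sA)$.

In both cases, adding $1-\eta$ to (\ref{claim}) gives $\Delta(\sA)$.
Finally, $\sV$ decrypts $w$, $\sigma$, and all $j_t$ and $\iota_t$. It
thus knows every table $\Phi_t$ and every value $\Phi_t(U)$, and these
determine $U$. The rest of $\sS$ is supplied by rule 7. \QED

\pf{Theorem \ref{main.thm}}
By Lemma \ref{equiv.lem}, $m\Delta(\sA)$ is an integer that does not
depend on $\nu$. Hence the construction is a ramp SS scheme for the access
structure $\Gamma_L$ given by
\[
\ell(\sV)=L,\qquad \ell(\sA)=L-L'-m\Delta(\sA)\quad(\sA\ne\sV).
\]
Each share holds at most six items or parts of items. In one block, the
length of each item is bounded in terms of $b$ alone, and an item of $x$
bits per block occupies $mx$ symbols of $\F$. Also, $L'<mr$. So every
share has at most $K$ symbols, where $K$ depends only on $b$. This proves
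(a).

For (b), take any strong ramp SS scheme for $\Gamma_L$ over any finite
field $\F$, and keep the names of the shares. Let $C$ be one of
$C_1,\ldots,C_M$. For $2\le t\le T$, put
\[
\sE_t=\sW_t\cup\bigcup_{s<t}\sP_s,\qquad
\sB_t=\sW_t\cup\bigcup_{s<t}\sW_s\sP_sD_s.
\]
The five sets in the following table are proper subsets of $\sV$, and they
all have $\alpha\cup\beta=\{1,\ldots,t\}$. In the weak scheme, the first
three do not decrypt $\sigma$, while the last two do and have $\mu=1$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccc}
\sA&\sE_tC&\sE_tD_t&\sE_tCD_t&\sB_t&\sB_tC\\ \hline
\kappa(\sA)&b&1&0&b+\frac pm(r-b)&b
\end{array}
\]
It follows that $\ell(\sB_tC)=\ell(\sE_tC)$ and
\[
\ell(\sE_tC)+\ell(\sE_tD_t)-\ell(\sE_tCD_t)-\ell(\sB_t)=p(r-b)-m.
\]
We apply Lemma \ref{level.lem} to $\sB_t$, $\sE_tC$ and $\sE_tD_t$. Since
$\sE_t\subseteq\sB_t$, it yields
\[
H(C|\sB_t)-H(C|\sB_tD_t)\ge(p(r-b)-m)\log|\F|.
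\]
As $\sB_tD_t\subseteq\sB_{t+1}$ for $t<T$, the left-hand sides add up to
at most $H(C)$. Therefore,
\begin{equation}\label{final}
\frac{H(C)}{H(\sS)}\ge\frac{(T-1)(p(r-b)-m)}{L}.
\end{equation}
By (\ref{L.eq}) and $p/m>1-2^{-b}$, the limit of the right-hand side as
$L\to\infty$ is
\[
\frac pm\Bigl(1-\frac1b\Bigr)-\frac1{b^2}
>(1-2^{-b})\Bigl(1-\frac1b\Bigr)-\frac1{b^2}.
\]
Choose $b$ so that this exceeds $1-\varepsilon$, and let
$M=\lceil T(2|\Omega|+1)/\varepsilon\rceil$. Then $M\ge(1-\varepsilon)n$
and $n=2^{O(L)}$, and (b) holds for all large $L$. \QED

\begin{ex}
For $b=2$, we have $(r,p,q,k,m)=(4,16,4,5,20)$. The set $\Lambda$ has $80$
points, and a row of $20$ points meets a column of $10$ points in $5$
points. For $L=80T+120$, the bound (\ref{final}) is $12(T-1)/(80T+120)$,
which tends to $3/20$, while all rates of the weak scheme are $O(1/L)$.
\QED
\end{ex}

\begin{rem}
The large number of shares serves to make all shares short in (a) and most
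shares long in (b). If we take $M=1$ and merge each group $\sW_t$ and each
group $\sP_t$ into one long share, then only $3T+1=O(L)$ shares remain.
The two bounds $K/L$ and $1-\varepsilon$ still hold for the share $C_1$.
\QED
\end{rem}

\begin{rem}
It is essential in (b) that strong security is exact, as it is in
\cite{Ya,IY}. Regard $N$ independent copies of any ramp SS scheme as one
scheme over the extension field of degree $N$, and multiply the secret by
a random non-singular $L\times L$ matrix. This preserves (\ref{ramp}) and
the rates. Any $L-\ell$ of the new symbols form a two-universal hash of
the old secret. By privacy amplification \cite{BBCM} for independent
repetitions, they leak $o(N)$ bits on average to a set of level $\ell$.
Since the number of conditions does not depend on $N$, one matrix makes
all these leakages $o(N)$. Thus the leakage can be made a vanishing
fraction of a symbol at no cost, whereas removing it can cost a factor of
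order $L$. \QED
\end{rem}

\section{Strong Ramp Secret Sharing Schemes from Arbitrary Ramp Secret
Sharing Schemes}

In this section, we show that the gap in Theorem \ref{main.thm} has the
largest possible order.

\begin{thm}\label{upper.thm}
Suppose that $\Gamma_L$ has a ramp SS scheme with coding rates
$\rho_1,\ldots,\rho_n$. Then, for every $\varepsilon>0$, it has a strong
ramp SS scheme over some finite field in which the $i$-th coding rate is
at most $L\rho_i+\varepsilon$ for every $i$. \QED
\end{thm}

We need to extract a perfect SS scheme from a gap in mutual information.
Jafari and Khazaei \cite{JK} extract a statistically secure scheme by
wiretap coding. The passage from approximate to perfect security is due to
Kapre \cite{Ka} for the spanning sets of almost entropic matroids and, as
reported there, to Peng \cite{Pe} for all access structures. We therefore
claim no novelty for the next lemma. We prove it because we need a bound
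for each share separately.

\begin{lem}\label{perfect.lem}
Let $S,V_1,\ldots,V_n$ be random variables, and let $\Q$ be a nonempty
monotone family of nonempty subsets of $\{1,\ldots,n\}$. Suppose that
$I(S;V_B)-I(S;V_A)\ge\gamma>0$ for all $B\in\Q$ and $A\notin\Q$. Then, for
every $\varepsilon>0$ and all large $N$, there is a perfect SS scheme with
qualified sets $\Q$ whose secret has $\lfloor N\gamma\rfloor$ uniform bits
and whose $i$-th share has entropy at most $N(H(V_i)+\varepsilon)$. \QED
\end{lem}

\pf{Lemma \ref{perfect.lem}}
Fix a small $\delta>0$, and put $\theta=\min_{B\in\Q}I(S;V_B)$. We first
obtain exact decryption and approximate secrecy. Take joint types of
length $N$ that converge to the given distribution, and let
$(x,v_1,\ldots,v_n)$ be uniform on the type class. For each set $A$, the
ratio $\Pr(v_A|x)/\Pr(v_A)$ is either $0$ or a number
$n_A=2^{NI(S;V_A)+o(N)}$ that does not depend on $(x,v_A)$. In the latter
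case, we call $x$ compatible with $v_A$. For fixed $v_A$, this happens
with probability $1/n_A$ if $x$ is uniform on its own type class.

Let $R=\lceil2^{N(\theta-\gamma+\delta)}\rceil$. For each secret $s$ of
$\lfloor N\gamma\rfloor$ bits, draw $R$ such words $x$, all independently.
Note that $R/n_A\ge2^{N\delta-o(N)}$ for $A\notin\Q$ and
$2^{N\gamma}R/n_B\le2^{N\delta+o(N)}$ for $B\in\Q$. By the Chernoff bound
and a union bound over $2^{O(N)}$ events, for large $N$ we can fix the
words so that the following hold.
\begin{itemize}
\item For all $A\notin\Q$, $v_A$ and $s$, the number of words of $s$
compatible with $v_A$ lies within $(1\pm1/N)R/n_A$.
\item For all $B\in\Q$ and $v_B$, at most $2^{2N\delta}$ secrets have a
word compatible with $v_B$.
\end{itemize}
To encode $s$, choose one of its words $x$ uniformly, and draw $v$ given
$x$. For each $B\in\Q$, also share additively among $B$ the position of
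$s$ in the list of candidates for $v_B$. Denote the enlarged shares again
by $v_i$, and their distribution by $P_s$. Then $v_i$ has at most
$N(H(V_i)+O(\delta))$ bits, and $v_B$ determines $s$ for every $B\in\Q$.
With $P=P_{s_0}$ for a fixed secret $s_0$, we have
\begin{equation}\label{approx}
|P(v_A)-P_s(v_A)|\le\frac3N\,P_s(v_A)\qquad\text{for all }A\notin\Q.
\end{equation}

Next, we remove the error in (\ref{approx}) by occasionally dealing longer
shares. A {\em pattern} $\omega$ consists of a bit $\omega_i$ for each $i$
and a bit $\omega_{B,C,j}$ for each triple with $j\in C\subseteq B\in\Q$.
The {\em audience} of $\omega_i$ is $\{i\}$, and that of $\omega_{B,C,j}$
is $C$. Given $(v,\omega)$, we deal as follows. For each triple, we share
additively among $C$ a message, which is $v_j$ if $\omega_{B,C,j}=1$ and a
blank symbol otherwise. The $i$-th final share consists of $\omega_i$
together with $v_i$ alone if $\omega_i=0$, and together with its additive
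parts alone if $\omega_i=1$. For fixed $v$, the distribution of the final
shares of a set $A$ depends only on the bits whose audiences are contained
in $A$.

Call $\omega$ {\em valid} if, for every triple, $\omega_{B,C,j}=1$ or
$\omega_i=1$ for some $i\in B-C$. Under a valid pattern, each $B\in\Q$
recovers $v_B$ by using $C=\{i\in B:\omega_i=1\}$. Call $j$ {\em exposed}
if $\omega_j=0$ or some $\omega_{B,C,j}=1$. The final shares depend on $v$
only through the exposed coordinates.

Two real linear combinations of patterns are called {\em equivalent} if,
for every $v$ and every $A\notin\Q$, they induce the same signed measure
on the final shares of $A$. Let $O_1,O_2,\ldots$ be operators that
overwrite disjoint sets of bits with constants. Suppose that, for each
$A\notin\Q$, one of them touches no bit whose audience is contained in
$A$. Since the operators commute, $\prod_l(1-O_l)\,\omega$ is then
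equivalent to $0$. We expand this product in two situations.
\begin{enumerate}
\item[(i)] If the exposed set $B$ of $\omega$ is in $\Q$, use for each
$j\in B$ the operator that sets $\omega_j=1$ and all $\omega_{B',C,j}=0$.
All the audiences of these bits contain $j$, so $\omega$ is equivalent to
a combination of patterns with smaller exposed sets. By induction, every
pattern is equivalent to a combination of patterns whose exposed sets are
not in $\Q$.
\item[(ii)] If $\omega$ violates validity at $(B,C,j)$, use the operator
that sets $\omega_{B,C,j}=1$ and, for each $i\in B-C$, the operator that
sets $\omega_i=1$. The audiences cover $B$, so $\omega$ is equivalent to a
combination of patterns with more ones. By induction, every pattern is
equivalent to a combination of valid patterns.
\end{enumerate}
The coefficients in (i) and (ii) depend only on $\Q$.

Fix a distribution $\tau$ on the valid patterns that gives each of them
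positive probability and gives probability at least $1-\delta$ to the
pattern $\omega^*$ with all $\omega_i=0$ and all $\omega_{B,C,j}=1$. We
rewrite the signed measure $(P(v)-P_s(v))\tau(\omega)$ in three steps,
none of which changes what it induces on a set outside $\Q$. First, apply
(i). Second, for a pattern with exposed set $A\notin\Q$, replace
$P(v)-P_s(v)$ by $(P(v_A)/P_s(v_A)-1)P_s(v)$, which has the same marginal
on $v_A$. Third, apply (ii). By (\ref{approx}), the result has the form
$P_s(v)\zeta_s(v,\omega)$, where $\zeta_s$ vanishes on invalid patterns
and $|\zeta_s|=O(1/N)$ uniformly.

For large $N$, the measure
\[
\widetilde P_s(v,\omega)=P_s(v)\bigl(\tau(\omega)+\zeta_s(v,\omega)\bigr)
\]
is therefore nonnegative. On every $A\notin\Q$, it induces the same
measure as $P(v)\tau(\omega)$, which does not depend on $s$. In
particular, taking $A=\emptyset$ shows that its total mass is $1$. We
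encode $s$ by drawing $(v,\omega)$ from $\widetilde P_s$ and dealing the
final shares. Secrecy is exact. So is decryption, because $\omega$ is
valid and $P_s(v)>0$. Patterns other than $\omega^*$ occur with
probability at most $\delta+O(1/N)$ and give shares of $O(N)$ bits. Hence
the $i$-th share has entropy at most $N(H(V_i)+O(\delta))$ for large $N$,
where the implied constant does not depend on $\delta$ or $N$. \QED

\pf{Theorem \ref{upper.thm}}
Let the given scheme be over $\F$. For each $\ell=1,\ldots,L$, apply Lemma
\ref{perfect.lem} to the sets of level at least $\ell$, with
$\gamma=\log|\F|$, a small $\varepsilon'$, and a common large $N$. Use the
$L$ resulting schemes independently for the $L$ symbols of a secret over
the field with $2^{\lfloor N\gamma\rfloor}$ elements. As in
\cite{KOSOT,IY}, this is a PD ramp SS scheme for $\Gamma_L$. Its $i$-th
rate is at most $N(H(V_i)+\varepsilon')/\lfloor N\gamma\rfloor$, which
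tends to $L\rho_i+\varepsilon'/\gamma$ as $N\to\infty$. Theorem
\ref{IY.thm} completes the proof. \QED

\medskip
Combining Theorems \ref{main.thm} and \ref{upper.thm}, we obtain the
worst-case cost of strong security.

\begin{thm}
Let $\rho(\Gamma_L)$ be the infimum of $\max_i\rho_i$ over all ramp SS
schemes for $\Gamma_L$ over all finite fields, and let
$\rho^{\rm s}(\Gamma_L)$ be the same infimum over strong schemes. There is
an absolute constant $c_0>0$ such that, for all $L$,
\[
c_0L\le\sup_{\Gamma_L}\frac{\rho^{\rm s}(\Gamma_L)}{\rho(\Gamma_L)}\le L,
\]
where the supremum is over access structures on any number of shares. The
same holds with the average rate $\frac1n\sum_i\rho_i$ in place of
$\max_i\rho_i$. \QED
\end{thm}

\end{document}
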